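# The Memory Needed to Improve on the Augmented Matrix in Factor Modeling of Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional series $y_n=Qf_n+\varepsilon_n$ is driven by a bounded number of factors, whose dependence on the past is spread in an unknown way over $m$ lags. The model order and $Q$ are usually estimated from a sample version of the augmented matrix
$$M=[\,\Sigma_{yy}(1)\ \ \Sigma_{yy}(2)\ \cdots\ \Sigma_{yy}(m)\,].$$
Let $\lambda$ be the scale of its nonzero squared singular values. A recursive QR algorithm is given that stores $O(mK)$ numbers and needs about $K\sqrt m/\lambda$ observations. If the whole sample matrix is stored, about $K/\lambda$ observations suffice.

The main result shows that this gap cannot be closed cheaply. For weakly correlated series, every algorithm that makes $r$ passes with $S$ bits of memory needs
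$$N\ \ge\ \frac{K^{1-o(1)}\sqrt m}{\lambda}\,\min\Big\{1,\Big(\frac{K^2}{m\,rS}\Big)^{1/4}\Big\}$$
observations. No complexity conjecture is used, and running time is unrestricted. The recursion is therefore optimal, up to $K^{o(1)}$, among all algorithms with $rS\le K^2/m$. When $m$ is a power of $K$, the statistically optimal sample size requires $rS$ to be nearly $mK^2$, the size of $M$ itself.

## Terminology

**Matrix notations.** Put $\Sigma_{yy}(l)=\mathbb E\,y_{n+l}y_n^\top$. The operator norm, Frobenius norm and $i$-th singular value are $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_i(\cdot)$. Arrays are treated as vectors, with Euclidean norm $|\cdot|$.

**Order notations.** Limits are taken as $K\to\infty$. The relation $a\lesssim b$ hides a constant that depends only on fixed parameters.

As in [17], $X\prec x$ means that for all $\eta,D>0$, $\mathbb P(X>K^\eta x)\le K^{-D}$ for large $K$, uniformly in any indices. This relation survives maxima over polynomially many indices. Below, $X$ and $1/x$ are always bounded by some power of $K$. The relation then also survives averaging over indices, and it implies $\mathbb EX\le K^{o(1)}x$.

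**Two standard inequalities.**

* *Bonami* [15]. A polynomial $g$ of degree $d$ in independent signs, with values in a Euclidean space, satisfies $\|g\|_{L^q}\le(q-1)^{d/2}\|g\|_{L^2}$ for $q\ge2$.
* *Freedman* [14], combined with stopping. Consider a symmetric matrix martingale of polynomial size and length. If its increments have predictable norm bounds $\prec\beta$ and its predictable quadratic variation has norm $\prec v$, then its norm is $\prec\sqrt v+\beta$.

## 1 Introduction

In factor modeling, the serial dependence of a high dimensional series is attributed to a few latent series:
$$y_n=Qf_n+\varepsilon_n,\qquad n=1,\dots,N.$$
Here $Q$ is $K\times p$ with orthonormal columns and $\varepsilon_n$ is white noise. The factors may be correlated with past noise. The augmented matrix $M$ has rank $p$ and the same range as $Q$.

The thesis [1] recovers both from a rank revealing QR decomposition of the sample version of $M$. It observes that $m$ must be large if no factor is to be missed, and it closes by proposing a recursive version of the method. A recursive algorithm keeps a small state in place of the data. The question studied here is what such an algorithm can achieve.

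**Example 1.1.** Suppose that one factor responds to the past of one hidden combination of the series. Let $\Sigma_{yy}(0)=I$ and
$$\Sigma_{yy}(l)=\alpha\gamma_l\,uv^\top,\qquad l=1,\dots,m,\tag{1}$$
with $u$, $v$ and the signs $\gamma_l$ unknown. Then $M$ has $mK^2$ entries but only $2K+m$ unknowns. Treating $M$ as an ordinary matrix ignores the fact that all its blocks share the same $v$. Exploiting this fact saves a factor $\sqrt m$ in sample size. It is shown below that the saving cannot be obtained without a large memory or many passes.

### 1.1 Outline of the proposed approach

The lower bound is proved for Example 1.1 in three steps.

1. The states of the algorithm are summarized by a martingale of $K\times K\times m$ arrays. Its total covariance is bounded in operator norm by the sample size, and in trace by the memory and passes.
2. Given $\gamma$, the posterior law of $(u,v)$ is approximated by a Gaussian law. Its covariance is a truncated series solution of $dC=C\,dZ\,C$. The terms of the series can be large in operator norm. They decay geometrically in a norm that accounts for the algorithm's ignorance of $\gamma$.
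3. A variational calculation, carried out entirely under white noise, shows that this approximation is accurate in total variation.

### 1.2 Section outline

Section 2 gives the data model and the algorithm, and Section 3 reviews earlier work. Section 4 proves the upper bounds. Section 5 states the lower bound and performs the first step, and Section 6 completes the proof. Comparisons and conclusions follow in Sections 7 and 8.

### 1.3 Contributions of this paper

* Theorem 5.1 is an unconditional lower bound for all multi-pass algorithms. It holds at the threshold $K\sqrt m/\lambda$ until the product of passes and memory reaches $K^2/m$. It remains nontrivial until that product reaches $mK^2$.
* Theorem 4.1 attains this threshold with a one-pass QR recursion.
* Theorem 4.2 shows that the obstruction disappears at memory $mK^2$.

The lower bound is proved only for weak correlations, $\lambda\le K^{-110}$. No effort has been made to reduce this exponent. The upper bounds do not need that restriction.

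## 2 Data Model and Summary of Algorithm

This section fixes the class of series, the meaning of memory, and the recursion.

### 2.1 Assumptions on the data

Fix constants $\bar p\ge2$ and $\kappa\ge2$. Let $m\le K$ and $\lambda\le1$.

**(A1)** The series is stationary, centered and Gaussian, with $\Sigma_{yy}(l)=0$ for $l>m$. Its spectrum $\sum_l\Sigma_{yy}(l)e^{-il\omega}$ lies between $I/2$ and $2I$.

**(A2)** $M$ has rank $p\le\bar p$, where $p=0$ is allowed. Its nonzero singular values lie in $[\sqrt\lambda,\kappa\sqrt\lambda]$.

**(A3)** The rows of $\Sigma_{yy}(1),\dots,\Sigma_{yy}(m)$ lie in a common subspace of dimension at most $\bar p$.

Every such series is a factor model. Let $Q$ span the range of $M$, and let $\varepsilon_n$ be the innovation of $y_n$. Components orthogonal to $Q$ are uncorrelated with the past, so $y_n-\varepsilon_n$ lies in the range of $Q$.

Assumption (A3) is automatic when factors and noise are independent. It also allows the factors to depend on a bounded number of linear combinations of past noise.

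**Definition 2.1.** An *$(r,S)$-algorithm* reads $y_1,\dots,y_N$ in order, $r$ times, and keeps a state in $\{0,1\}^S$. Each update is an arbitrary measurable function of the state, the current observation, the time, the pass, and a random seed. The output is a function of the final state and the seed.

The algorithm *succeeds* if, for every series satisfying (A1)–(A3), its output obeys
$$\hat p=p\quad\text{and}\quad\|\hat Q\hat Q^\top-QQ^\top\|\le0.1$$
with probability at least $0.9$.

Let $a_n\in\mathbb R^{mK}$ stack $y_{n-1},\dots,y_{n-m}$, so that $M=\mathbb E\,y_na_n^\top$. Let $\tilde M$ be the average of $y_na_n^\top$ over $B$ consecutive times.

**Lemma 2.1.** If $\|F\|_F=1$, then with probability at least $1-2e^{-x}$,
$$|\langle F,\tilde M-\mathbb E\tilde M\rangle|\lesssim\sqrt{x/B}+x\sqrt m/B .$$
The same holds if some of the products $y_ny_{n-l}^\top$ are omitted.

*Proof.* This is a centered quadratic form in a Gaussian vector with covariance at most $2I$. Its matrix has Frobenius norm at most $B^{-1/2}$. Its operator norm is at most $\sum_l\|F_l\|/B\le\sqrt m/B$, where $F_l$ are the blocks of $F$. Apply the Hanson–Wright inequality [16]. ∎

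### 2.2 Summary of the algorithm

1. Set $B=\lceil C_1K\sqrt m\,\log K/\lambda\rceil$. Draw a uniformly random $K\times\bar p$ matrix $U$ with orthonormal columns. Keep $a_n$ in a buffer.
2. Repeat $\lceil\log_2K\rceil+1$ times:
   * Skip $2m$ observations. Over the next $B$, accumulate $W=B^{-1}\sum a_n(y_n^\top U)$.
   * Skip $2m$ observations. Over the next $B$, accumulate $Y=B^{-1}\sum y_n(a_n^\top W)$.
   * Compute the column pivoted decomposition $Y\Pi=UR$, overwriting $U$.
3. Let $\hat p$ count the diagonal entries with $|R_{ii}|\ge\lambda/(3\sqrt{\bar p})$. Let $\hat Q$ be the first $\hat p$ columns of $U$.

## 3 Existing Algorithms and Bounds

This section describes the closest earlier results.

**Methods based on $M$.** The eigenvalue decomposition (EVD) method of Lam, Yao and Bathia [2, 3] diagonalizes $\tilde M\tilde M^\top$. The method of [1] applies the hybrid algorithms of [18] to $\tilde M$. Li, Wang and Yao [4] locate the phase transition of the EVD method for one lag. These works analyze particular estimates computed with all the data available.

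**Computational thresholds.** In Example 1.1, $M$ is a flattening of the rank one array $u\otimes v\otimes\gamma$. This links the problem to tensor PCA [5], where flattening is believed to be essentially optimal in polynomial time. The evidence comes from restricted classes of algorithms, such as low degree polynomials [6], or from unproved hardness assumptions. Lower bounds for factor models of tensor valued series are given in [7].

**Memory bounds.** The closest work is that of Dudeja and Hsu [8], whose model of computation is Definition 2.1. For asymmetric $d\times d\times d$ tensor PCA with constant signal strength per sample, they prove that $N\lambda\cdot rS$ must be at least about $d^3$.

The bound of this form for the present problem would be $N\lambda\cdot rS\gtrsim mK^2$. Since $N\lambda$ is at least about $K$ in any case, such a bound says nothing once $rS$ exceeds $mK$. Theorem 5.1 concerns the range above that point.

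Memory bounds for other learning problems appear in [9, 10], and low memory tensor algorithms in [11].

**Borrowed ideas.** The passage from streaming to communication, and the linearization of likelihood ratios, are used as in [8]. The recursion is a noisy power method [12]. The norm in Section 6 is the norm of Pisier's operator Hilbert space [13]. Lemma 6.2 is the dyadic device of Rademacher and Menshov. Covariance equations of a similar kind occur in stochastic localization [19].

## 4 Recursive QR Decomposition

In this section, the two upper bounds are proved. Numbers are stored with $O(\log N)$ bits. Rounding then contributes errors of size $N^{-C}$, with $C$ as large as desired, which the estimates below absorb.

**Theorem 4.1.** For a sufficiently large constant $C_1$ and large $K$, the algorithm of Section 2.2 succeeds with
$$r=1,\qquad S=O(mK\log N),\qquad N=O(K\sqrt m\,\log^2K/\lambda).$$

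*Proof.* The batches are independent by (A1). In one iteration, $W=\tilde M_1^\top U$ and $Y=\tilde M_2W=MM^\top U+G$, where
$$G=M(\tilde M_1-M)^\top U+(\tilde M_2-M)W .$$

Put $e=\sqrt{\log K/B}$. Apply Lemma 2.1 entry by entry, conditionally on the earlier batches. With probability $1-o(1)$, in all iterations,
$$\|W\|\lesssim\sqrt\lambda+e\sqrt{mK},\qquad\|M(\tilde M_1-M)^\top U\|\lesssim e\sqrt\lambda,$$
$$\|(\tilde M_2-M)W\|\lesssim e\sqrt K\|W\|,\qquad\|Q^\top(\tilde M_2-M)W\|\lesssim e\|W\|.$$
Hence $\|G\|\le\beta\lambda$ and $\|Q^\top G\|\le\beta\lambda/\sqrt K$. The constant $\beta$ can be made arbitrarily small by increasing $C_1$. This settles the case $p=0$.

For $p\ge1$, put $s=\sigma_p(Q^\top U)$. Initially $s\ge c/\sqrt K$ with probability $0.99$, for a constant $c>0$. While this bound holds and $\beta\le c/2$,
$$\sigma_p(Q^\top Y)\ge\lambda s/2,\qquad\|(I-QQ^\top)Y\|\le\beta\lambda .$$
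So the range of $Y$ contains a $p$-dimensional subspace whose largest angle with the range of $Q$ has tangent at most $2\beta/s$. For small $\beta$, the next value of $s$ is at least $\min(2s,1/\sqrt2)$. In the last iteration, therefore, $\sigma_p(Y)\ge\lambda/3$ and $\sigma_{p+1}(Y)\le\beta\lambda$.

Column pivoting gives nonincreasing $|R_{ii}|\ge\sigma_i(Y)/\sqrt{\bar p}$. The leading $i\times i$ block of $R$ has smallest singular value between $|R_{ii}|/(2^i\sqrt i)$ and $\sigma_i(Y)$ [18]. Thus $\hat p=p$ for small $\beta$. Also $\|(I-QQ^\top)\hat Q\|\lesssim\beta$. ∎

**Theorem 4.2.** If $\lambda\le1/m$, there is a successful algorithm with
$$r=1,\qquad S=O(mK^2\log N),\qquad N=O(K\log K/\lambda).$$

*Proof.* Accumulate $\tilde M$. Let $\mathcal M_q$ consist of the block matrices whose blocks have a common column space and a common row space, each of dimension at most $q$. Let $\check M$ be a nearest point to $\tilde M$ in $\mathcal M_{\bar p}$, in Frobenius norm. Then
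$$\|\check M-M\|_F\le2\sup\{\langle F,\tilde M-M\rangle:\ F\in\mathcal M_{2\bar p},\ \|F\|_F=1\}.$$
This set has a $K^{-3}$-net of size $e^{O(K\log K)}$. By Lemma 2.1, the right side is
$$O\Big(\sqrt{K\log K/N}+K\sqrt m\log K/N\Big)$$
with probability $1-o(1)$. This is an arbitrarily small multiple of $\sqrt\lambda$ when the constant in $N$ is large. Return the left singular vectors of $\check M$ whose singular values exceed $\sqrt\lambda/2$. ∎

## 5 Model Order: A Memory Perspective

This section states the main theorem and reduces it to a question about martingales.

Let $\pi$ be the law under which $u,v\sim N(0,I_K)$ and $\gamma$ is uniform on $\{\pm1\}^m$, all independent. Put
$$\theta=u\otimes v\otimes\gamma,\qquad\alpha^2=\frac{2\lambda}{mK^2}.$$
Call the parameter *regular* if $|u|^2,|v|^2\in[0.9K,1.1K]$. This has probability $1-o(1)$. For regular parameters and $\lambda\le K^{-110}$, the series (1) satisfies (A1)–(A3) with $p=1$.

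**Theorem 5.1.** Fix $0<\epsilon<1$. Suppose that $\lambda\le K^{-110}$, $rS\le mK^2$, and
$$N\lambda\le K^{1-\epsilon}\sqrt m\,\min\Big\{1,\Big(\frac{K^2}{m\,rS}\Big)^{1/4}\Big\}.\tag{2}$$
Run any $(r,S)$-algorithm on the series (1), with a regular parameter drawn from $\pi$. The following hold uniformly over algorithms.

1. The law of the output is within $o(1)$, in total variation, of its law under white noise $N(0,I)$.
2. If the output is a unit vector $\hat h$, then $(\hat h^\top u)^2\le K^{\epsilon-1}|u|^2$ with probability $1-o(1)$.

In particular, no such algorithm succeeds. It cannot estimate the loading even when told that $p=1$.

Five lemmas are needed, one here and four in Section 6. The proof is completed after them.

Fix the random seed. Cut the data into $n$ blocks of length $B=\lfloor K^{-100}/\lambda\rfloor$. Extra observations can be ignored, so $N=nB$ may be taken to be the bound in (2), rounded up to a multiple of $B$. Then $n\le K^{102}$. Put
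$$\rho=N\alpha^2,\qquad\bar S=\max(rS,K^2/m),\qquad\delta=K^{-\epsilon}.$$
Then $\rho$ is of order $\delta(K^2m^3\bar S)^{-1/4}$, and so
$$\rho K\sqrt m\lesssim\delta,\qquad\rho\sqrt{m\bar S}\lesssim\delta,\qquad\rho^2Km^{3/2}\sqrt{\bar S}\lesssim\delta^2,\qquad\rho\ge K^{-3}.\tag{3}$$

The *record* lists the state after each block in each pass. It has $T=rn\le K^{105}$ entries. Let $P_0$ be its law under white noise. Write $\mathbb E_{t-1}$ for expectation under $P_0$ given its first $t-1$ entries.

**Lemma 5.1.** There are laws $P_\theta$ for the record, defined for all $\theta$, that are within $o(1)$ in total variation of the true laws, uniformly over regular parameters.

There are also $P_0$-martingale differences $z_1,\dots,z_T\in\mathbb R^{K\times K\times m}$ with the following properties. Write $P_t=\mathbb E_{t-1}z_tz_t^\top$ and $V_t=\sum_{s\le t}P_s$ for $t\ge1$, and set
$$f_t(\theta)=\exp\Big(\sum_{s\le t}\langle\theta,z_s\rangle-\tfrac12\langle\theta,V_t\theta\rangle-K^{-30}|\theta|^3\Big).$$

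(a) $|z_t|\le K^{-47}$, $\ V_T\preceq2\rho I$, and $\operatorname{tr}V_T\le\rho\bar S\log K$.

(b) On an event $\mathcal A$ of $P_0$-probability $1-o(1)$, $\ dP_\theta/dP_0\ge(1-o(1))f_T(\theta)$ for all $\theta$.

(c) $\mathbb E f_\zeta(\theta)\le1$ under $P_0$, for every $\theta$ and every stopping time $\zeta$.

*Proof.* **Independent blocks.** Delete the covariances between different blocks. This changes the covariance of the sample by a matrix of squared Frobenius norm $O(nm\lambda)=o(1)$. Both covariances lie between $I/2$ and $2I$, so the change in total variation is $o(1)$.

**Linearization.** For one block, let $X_{ijl}=\sum_k y_{k+l,i}\,y_{k,j}$, summed over pairs of times in the block. Under white noise, $\mathbb EX=0$ and $\mathbb EXX^\top\preceq BI$.

A regular parameter gives the block a covariance $I+D$ with $\|D\|_F^2\lesssim K^{-100}$. Its likelihood ratio $L$ has $\mathbb EL^2=\det(I-D^2)^{-1/2}$. The variable $\xi=\alpha\langle\theta,X\rangle=\frac12y^\top Dy$ satisfies $\mathbb EL\xi=\mathbb E\xi^2=\frac12\|D\|_F^2$. Hence
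$$\mathbb E(L-1-\xi)^2\lesssim K^{-200}.$$

Let $x$ be $\alpha X\mathbf 1\{|X|\le K^2\sqrt B\}$, centered under white noise. Then $|x|\le b:=K^{-48}$. By Lemma 2.1, the truncation has probability $e^{-\Omega(K)}$.

Replace $L$ by $e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,x\rangle}$. For regular parameters this density is at least $1/2$, and it differs from $L$ by $O(K^{-92})$ in $L^2$. The total relative entropy of the replacement over $n$ blocks is $o(1)$. Let $P_\theta$ be the resulting law of the record.

**The martingale.** Given any initial part of the record, the blocks remain independent. Each is conditioned only on producing its own entries. If entry $t$ is produced by block $i$, let $z_t$ be the resulting change in the conditional mean of $x_i$.

Let $\Gamma_i(t)$ be the conditional covariance of $x_i$ after $t$ entries. By the law of total variance,
$$\Xi_t=\sum_i\big(\Gamma_i(0)-\Gamma_i(t)\big)-V_t$$
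is a martingale with increments $O(b^2)$. Thus $\max_t\|\Xi_t\|_F\le K^{-40}$ with probability $1-o(1)$. Since $\sum_i\Gamma_i(0)\preceq\rho I$, it follows that $V_T\preceq2\rho I$ on this event.

**The trace.** By Lemma 2.1 and $K^2\le\sqrt{B/m}$, every unit projection of $x_i$ is sub-Gaussian with parameter $O(\alpha\sqrt B)$. So for any event $A$,
$$|\mathbb E[x_i\mid A]|^2\lesssim\alpha^2B\log\big(2/\mathbb P(A)\big).$$
The full record conditions block $i$ on an event $A_i$. Its probability is the product of the conditional probabilities of the $r$ entries produced by that block. Hence $\mathbb E\log(1/\mathbb P(A_i))\le rS\log2$, and
$$\mathbb E\operatorname{tr}V_T=\sum_i\mathbb E\,\big|\mathbb E[x_i\mid A_i]\big|^2\lesssim\rho\,rS .$$
By Markov's inequality, the trace bound in (a) holds with probability $1-o(1)$.

**The likelihood.** The ratio $dP_\theta/dP_0$ equals $\prod_i\mathbb E[e^{\langle\theta,x_i\rangle}\mid A_i]/\mathbb Ee^{\langle\theta,x_i\rangle}$. Expand each logarithm to second order. For all $\theta$,
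$$\log\frac{dP_\theta}{dP_0}=\sum_t\langle\theta,z_t\rangle-\tfrac12\langle\theta,(V_T+\Xi_T)\theta\rangle+O(nb^3|\theta|^3).$$

Finally, set $z_t=0$ from the first time that $V_t$ would violate (a). This is a predictable modification, and with probability $1-o(1)$ it changes nothing. Parts (a) and (b) follow. Part (c) follows from
$$\log\mathbb E_{t-1}e^{\langle\theta,z_t\rangle}\le\tfrac12\langle\theta,P_t\theta\rangle+O(b^3|\theta|^3)$$
and $Tb^3\le K^{-39}$. ∎

## 6 Perturbation Analysis of the Posterior

In this section, the Gaussian approximation is constructed and shown to be accurate. The record has law $P_0$ throughout, and $\gamma$ is uniform and independent of it. The symbol $\mathbb E_\gamma$ averages over $\gamma$ alone.

### 6.1 Two tools

For a rectangular matrix $X$ depending on $\gamma$, define
$$\|X\|_o^2=\|\mathbb E_\gamma\,X\otimes X\|.$$
Transposition does not change this quantity. Also $\|X\|_o^2\le\mathbb E_\gamma\|X\|_F^2$.

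The vector $\gamma$ has length $m^{1/2}$, but $\|\gamma\|_o=m^{1/4}$. This difference is the source of the factor $\sqrt m$ in Theorem 5.1.

**Lemma 6.1.**

(a) For fixed unit vectors $x$ and $y$, $\ \mathbb E_\gamma(x^\top Xy)^2\le\|X\|_o^2$. In particular $\|\mathbb E_\gamma X\|\le\|X\|_o$.

(b) If $X$ is $2K\times2K$, then $\mathbb E_\gamma\|X\|_F^2\le2K\|X\|_o^2$.

(c) If $X$ and $Y$ are polynomials in $\gamma$ of degrees $d$ and $d'$, then
$$\|X\otimes Y\|_o^2\le3^{d+d'}\|X\|_o^2\|Y\|_o^2.$$

*Proof.* For (a), test $\mathbb E_\gamma X\otimes X$ against $x\otimes x$ and $y\otimes y$. For (b), test it against $\operatorname{vec}I$ on both sides.

For (c), take $2q$ independent copies $X_1,\dots,X_{2q}$ of $X$, and put
$$t_X=\operatorname{tr}\big(X_1X_2^\top\cdots X_{2q-1}X_{2q}^\top\big).$$
With $\mathcal S=\mathbb E_\gamma X\otimes X$, independence gives $\mathbb Et_X^2=\operatorname{tr}(\mathcal S\mathcal S^\top)^q$. Hence $(\mathbb Et_X^2)^{1/2q}\to\|X\|_o^2$ as $q\to\infty$.

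Moreover $t_{X\otimes Y}=t_Xt_Y$, and $t_X$ has degree at most $2qd$. By the Cauchy–Schwarz and Bonami inequalities,
$$\mathbb E\,t_X^2t_Y^2\le3^{2q(d+d')}\,\mathbb Et_X^2\ \mathbb Et_Y^2 .$$
Take $2q$-th roots and let $q\to\infty$. ∎

With several passes, only the sum of the covariances $P_t$ is controlled. The next lemma moves time dependent factors outside such sums. For a sequence $X_0=0,X_1,\dots,X_T$ and numbers $c_t\in[-1,1]$, define the *transform*
$$X^c=\sum_tc_t(X_t-X_{t-1}).$$

**Lemma 6.2.** Let $J=\lfloor\log_2T\rfloor+1$. There is a random pair $(c,d)$ of sequences in $\{-1,0,1\}$, independent of everything else, such that
$$X_t=J\,\mathbb E_{c,d}[d_tX^c]$$
for every sequence $X$ and every $t$.

*Proof.* The interval $[1,t]$ is a disjoint union of dyadic intervals, with at most one of each of the $J$ possible lengths. Choose a length uniformly, and give the dyadic intervals of that length independent signs. Let $c_s$ be the sign of the interval containing $s$. Let $d_t$ be the sign of the interval of that length used for $[1,t]$, or zero if none is used. ∎

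Applying this lemma independently to each factor of a product will be called *freezing*. It costs a bounded power of $J=O(\log K)$ and introduces multipliers $|d_t|\le1$.

For such multipliers, the matrix $V'=\sum_td_tP_t$ lies between $-V_T$ and $V_T$. Since $\operatorname{tr}\big((V_T-V')(V_T+V')\big)\ge0$, Lemma 5.1(a) gives
$$\Big\|\sum_td_tP_t\Big\|_F\le\|V_T\|_F\le\rho\sqrt{2\bar S\log K}.\tag{4}$$

### 6.2 Convergence analysis of the series

Put $w=(u,v)\in\mathbb R^{2K}$. Let $z_{t,l}$ be the $l$-th $K\times K$ slice of $z_t$, and define
$$Z_t=\sum_l\gamma_l\begin{bmatrix}0&z_{t,l}\\z_{t,l}^\top&0\end{bmatrix},\qquad\text{so that}\qquad\langle\theta,z_t\rangle=\tfrac12w^\top Z_tw .$$
Write $\hat P_t$ for the conditional covariance of the $2K\times2K\times m$ array of coefficients of $Z_t$, and $\hat V_t=\sum_{s\le t}\hat P_s$. These obey the same bounds as $P_t$ and $V_t$, up to a factor $2$.

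Define $\Phi_0(t)=I$. For $k\ge1$, let $\Phi_k(0)=0$ and
$$\Delta_{k,t}:=\Phi_k(t)-\Phi_k(t-1)=\sum_{a+b=k-1}\Phi_a(t-1)\,Z_t\,\Phi_b(t-1).$$
Each $\Phi_k$ is a symmetric matrix martingale, of degree at most $k$ in $\gamma$. Every $\Phi_k(t)$ is itself a transform of $\Phi_k$.

**Lemma 6.3.** For each fixed $k\ge1$, uniformly over deterministic $c\in[-1,1]^T$,
$$\|\Phi_k^c\|_o^2\prec\delta^k,\qquad\mathbb E\|\Phi_k^c\|_F^2\le K^{1+o(1)}\rho\sqrt{m\bar S}.$$

*Proof.* The proof is by induction on $k$. Let $X_t=\sum_{s\le t}c_s\Delta_{k,s}$. Then
$$\mathbb E_\gamma X_T\otimes X_T=\sum_tc_t\,\mathbb E_\gamma[\Delta_{k,t}\otimes X_{t-1}+X_{t-1}\otimes\Delta_{k,t}]+\sum_tc_t^2\,\mathbb E_\gamma[\Delta_{k,t}\otimes\Delta_{k,t}].\tag{5}$$

We have $\|Z_t\|_F^2\le2K^{-93}$. The induction hypothesis, Lemma 6.1(b) and Bonami's inequality therefore give a predictable bound
$$\mathbb E_\gamma\|\Delta_{k,t}\|_F^2\prec K^{-90}\delta^k.\tag{6}$$

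**The second sum.** By (6) and Freedman's inequality, this sum differs by $\prec\delta^k$ from
$$\mathcal D=\sum_tc_t^2\,\mathbb E_{t-1}\mathbb E_\gamma[\Delta_{k,t}\otimes\Delta_{k,t}].$$
Expand both factors $\Delta_{k,t}$, and write the resulting matrix as a vector. After reordering indices, each of the boundedly many terms is
$$\sum_tc_t^2\ \mathbb E_\gamma\big[\Phi_a\otimes\Phi_b\otimes\Phi_{a'}\otimes\Phi_{b'}\otimes\gamma^\top\otimes\gamma^\top\big]\operatorname{vec}\hat P_t .$$
Here $a+b=a'+b'=k-1$, and the $\Phi$'s are evaluated at time $t-1$.

Freeze the factors of positive order. The matrix in front then no longer depends on $t$. By Lemma 6.1 and the induction hypothesis, its operator norm is $\prec\sqrt m\,\delta^{k-1}$. The remaining sum over $t$ is bounded by (4). Thus
$$\|\mathcal D\|\le\|\mathcal D\|_F\prec\rho\sqrt{m\bar S}\,\delta^{k-1}\lesssim\delta^k.\tag{7}$$

Martingale increments are orthogonal, so $\mathbb E\|X_T\|_F^2=\mathbb E\,(\operatorname{vec}I)^\top\mathcal D\operatorname{vec}I\le2K\,\mathbb E\|\mathcal D\|$. This proves the second assertion.

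**The first sum.** Suppose that $\|\Phi_k^c\|_o\prec x$ uniformly in $c$, for some deterministic $x\ge\delta^{k/2}$. This certainly holds when $x$ is a large power of $K$.

The first sum in (5) is a symmetric matrix martingale. By (6) and Lemma 6.1, its increments are $\prec\delta^{k/2}x$. Up to a permutation of tensor factors, each increment is a sum of boundedly many terms
$$c_t\,\mathbb E_\gamma[\Phi_aZ_t\Phi_b\otimes X_{t-1}],\qquad a+b=k-1.$$

Let $\mathcal T_t$ be the matrix formed by placing side by side the blocks
$$\mathbb E_\gamma[\gamma_l\,\Phi_ae_ie_j^\top\Phi_b\otimes X_{t-1}],\qquad i,j\le2K,\quad l\le m.$$
The conditional expectation of the term above times its transpose is $c_t^2\,\mathcal T_t(\hat P_t\otimes I)\mathcal T_t^\top$.

Freeze $\Phi_a$, $\Phi_b$ and $X$. This replaces $\mathcal T_t$ by an average of matrices $d_t\mathcal T$, with $\mathcal T$ independent of $t$. Matrix convexity and $\hat V_T\preceq4\rho I$ give
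$$\sum_t\mathcal T_t(\hat P_t\otimes I)\mathcal T_t^\top\preceq4\rho J^6\ \mathbb E_{c,d}\,\mathcal T\mathcal T^\top .$$

For each fixed $j$, the blocks of $\mathcal T$ form a submatrix of $\mathbb E_\gamma[\Phi_a^*\otimes\Phi_b^*\otimes X^*\otimes\gamma^\top]$, where the stars denote the frozen factors. Note that $X^*$ is again a transform of $\Phi_k$. There are $2K$ values of $j$, so Lemma 6.1 yields
$$\|\mathcal T\|^2\prec K\sqrt m\,\delta^{k-1}x^2 .$$
By (3), the predictable quadratic variation is $\prec\delta^kx^2$. Freedman's inequality now bounds the first sum by $\prec\delta^{k/2}x$.

Together with (7), this shows that $\|\Phi_k^c\|_o^2\prec\delta^{k/2}x$. So $x$ may be replaced by $(\delta^{k/2}x)^{1/2}$. For any $\eta>0$, a bounded number of repetitions gives $x\le K^\eta\delta^{k/2}$. ∎

### 6.3 The Gaussian approximation

Set $L=\lceil20/\epsilon\rceil$ and $C_t=\sum_{k=0}^L\Phi_k(t)$. Then
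$$\Delta_t:=C_t-C_{t-1}=C_{t-1}Z_tC_{t-1}-H_t,\qquad H_t=\sum_{\substack{a,b\le L\\a+b\ge L}}\Phi_a(t-1)Z_t\Phi_b(t-1).$$

Lemmas 6.3 and 6.1(b), with Bonami's inequality, give $\|\Phi_k(t)\|_F^2\prec K\delta^k$ jointly in the record and $\gamma$. Also $\operatorname{tr}V_T\le2\rho mK^2\lesssim K^2$. Therefore
$$\mathbb E\sum_t\|H_t\|_F^2\le K^{5+o(1)}\delta^L\le K^{-14}.\tag{8}$$

For each $\gamma$, let $\zeta$ be the first time at which
$$\operatorname{tr}C_t^{-1}>K^4\qquad\text{or}\qquad\max_{k\le L}\|\Phi_k(t)\|_F>K.$$
Let $\mathcal B$ be the event that neither ever happens, and put $\zeta=T$ on $\mathcal B$. For $t\le\zeta$ we have $\|\Delta_t\|_F\le K^{-44}$ and $\|C_{t-1}^{-1}\Delta_t\|_F\le K^{-40}$. In particular $C_\zeta$ is positive definite.

Define two measures on records and parameters.

* Under $\mathbf G$, the record has law $P_0$, $\gamma$ is independent and uniform, and then $w\sim N(0,C_\zeta)$.
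* The measure $\mathbf P^*$ has density $f_\zeta(\theta)$ with respect to $P_0\otimes\pi$. By Lemma 5.1(c), its mass is at most one.

**Lemma 6.4.** $\ \mathbf G(\mathcal B)=1-o(1)$, and $\ \mathbb E_{\mathbf G}\log(d\mathbf G/d\mathbf P^*)\le o(1)$.

*Proof.* Abbreviate $C=C_{t-1}$.

**The stopping time.** For $t\le\zeta$, expanding the inverse gives
$$\mathbb E_{t-1}\operatorname{tr}C_t^{-1}-\operatorname{tr}C^{-1}=\mathbb E_{t-1}\|C^{-1/2}\Delta_tC^{-1}\|_F^2+O(K^{-116}).$$
The squared norm is at most $2\|C\|\|Z_t\|_F^2+2K^{12}\|H_t\|_F^2$. Here $\|C\|\lesssim K$ and $\mathbb E_\gamma\|Z_t\|_F^2=2|z_t|^2$.

Summing over $t$ and using (8) gives $\mathbb E\operatorname{tr}C_\zeta^{-1}\lesssim K^3$. So the first stopping condition has probability $O(1/K)$. The second has probability $o(1)$, since $\|\Phi_k(t)\|_F^2\prec K$.

**The variational functional.** For a covariance $P$ on arrays and a symmetric matrix $A$, put
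$$q_P(A)=\mathbb E'\big[\tfrac12\operatorname{tr}(AZ'AZ')+\tfrac14(\operatorname{tr}AZ')^2\big].$$
Here $Z'$ is built, like $Z_t$, from an auxiliary centered array with covariance $P$, and $\mathbb E'$ averages over that array only. This expression is linear in $P$ and quadratic in $A$. When $A$ is positive definite, it equals the mean of $\langle\theta,P\theta\rangle$ under $w\sim N(0,A)$.

Define
$$\mathcal E_t=\tfrac12\operatorname{tr}\Big(C_t\sum_{s\le t}Z_s\Big)-\tfrac12q_{V_t}(C_t)-\tfrac12\big(\operatorname{tr}C_t-2K-\log\det C_t\big),\qquad\mathcal E_0=0.$$
The last term is the relative entropy of $N(0,C_t)$ with respect to $N(0,I)$. Since $\mathbb E_{\mathbf G}|\theta|^3\lesssim K^6$,
$$\mathbb E_{\mathbf G}\log\frac{d\mathbf G}{d\mathbf P^*}=-\mathbb E\,\mathcal E_\zeta+o(1).$$

Both $Z_t$ and $\Delta_t$ have conditional mean zero, and $V_t$ is predictable. Hence, for $t\le\zeta$,
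$$\mathbb E_{t-1}[\mathcal E_t-\mathcal E_{t-1}]=\mathbb E_{t-1}\Big[\tfrac12\operatorname{tr}(\Delta_tZ_t)-\tfrac14\operatorname{tr}\big((C^{-1}\Delta_t)^2\big)-\tfrac12q_{V_t}(\Delta_t)\Big]-\tfrac12q_{P_t}(C)+O(K^{-120}).$$

Let $C_{12}$ be the upper right $K\times K$ block of $C$, and put $\mu_t=C_{12}\otimes\gamma$. Then
$$q_{P_t}(C)=\tfrac12\mathbb E_{t-1}\operatorname{tr}\big((CZ_t)^2\big)+\langle\mu_t,P_t\mu_t\rangle .$$
The three trace terms form a perfect square. Using $CZ_tC-\Delta_t=H_t$, we obtain
$$-\mathbb E\,\mathcal E_\zeta=\mathbb E\sum_{t\le\zeta}\Big[\tfrac14\|C^{-1/2}H_tC^{-1/2}\|_F^2+\tfrac12\langle\mu_t,P_t\mu_t\rangle+\tfrac12\mathbb E_{t-1}q_{V_t}(\Delta_t)\Big]+o(1).\tag{9}$$

**First term of (9).** By (8), it contributes $O(K^8\cdot K^{-14})$.

**Second term of (9).** It is nonnegative, so the sum may be extended to $T$. Freeze $C-I$, and use convexity together with $V_T\preceq2\rho I$. The contribution is
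$$\lesssim J^2\rho m\ \sup_c\sum_{k=1}^L\mathbb E\|\Phi_k^c\|_F^2\le K^{o(1)}\rho^2Km^{3/2}\sqrt{\bar S}\le K^{o(1)}\delta^2,$$
by Lemma 6.3 and (3).

**Third term of (9).** Let $Y_s=\sum_{t\le s}\mathbb E_{t-1}q_{V_t}(\Delta_t)$, defined for all $s\le T$. Lemma 6.2 gives $|Y_\zeta|\le J\,\mathbb E_{c,d}|Y^c|$. This removes the dependence of $\zeta$ on $\gamma$.

Expand $\Delta_t$. In both $\operatorname{tr}(\Delta_tZ'\Delta_tZ')$ and $(\operatorname{tr}\Delta_tZ')^2$, every factor $\Phi$ joins an index of $Z_t$ to an index of $Z'$. After reordering the entries of the two vectors, $Y^c$ is therefore a combination of boundedly many terms
$$\sum_tc_t\,(\operatorname{vec}\hat V_t)^\top\big[\Phi_a\otimes\Phi_b\otimes\Phi_{a'}\otimes\Phi_{b'}\otimes\gamma\gamma^\top\otimes\gamma\gamma^\top\big]\operatorname{vec}\hat P_t .$$

Freeze $\hat V$ and the $\Phi$'s. By (4), each of the two vectors then has length $\prec\rho\sqrt{\bar S}$, and neither depends on $\gamma$. By Lemmas 6.1(c) and 6.3, the matrix between them has $\|\cdot\|_o\prec m$. Lemma 6.1(a) and (3) give
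$$\mathbb E_\gamma|Y^c|\prec\rho^2m\bar S\lesssim\delta^2 .$$

All three contributions tend to zero. ∎

### 6.4 Proof of Theorem 5.1

Add an atom to $\mathbf P^*$ to make it a probability measure. Lemma 6.4 and Pinsker's inequality show that $\mathbf P^*$ and $\mathbf G$ are within $o(1)$ in total variation.

Let $\mathbf P$ be the joint law of a parameter drawn from $\pi$ and a record drawn from $P_\theta$. By Lemma 5.1(b), $\mathbf P\ge(1-o(1))\mathbf P^*$ on $\mathcal A\cap\mathcal B$. This event has $\mathbf G$-probability $1-o(1)$. Since $\mathbf P$ has mass one, it too is within $o(1)$ of $\mathbf G$. By Lemma 5.1, so is the true joint law of the regular parameter and the record.

Under $\mathbf G$, the record has its white noise law. This proves part 1.

For part 2, put $h=(\hat h,0)\in\mathbb R^{2K}$. This vector depends only on the record. By Lemmas 6.1(a) and 6.3,
$$\mathbb E_{\mathbf G}\big[\mathbf 1_{\mathcal B}\,(\hat h^\top u)^2\big]\le\mathbb E\,|h^\top C_Th|\le\sum_{k\le L}\mathbb E\|\Phi_k(T)\|_o\le K^{o(1)}.$$
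Markov's inequality and $|u|^2\ge0.9K$ give the claim. All estimates are uniform in the seed, so they hold for randomized algorithms. ∎

**Remark 6.1.** Correlation between factors and past noise is not the cause of the difficulty. Replace $uv^\top$ in (1) by $uv^\top+vu^\top$. This is a two-factor model that can be realized with factors independent of the noise. In Lemma 5.1, each slice of $X$ is replaced by its sum with its transpose, which changes only constants. The theorem therefore holds for this model as well.

## 7 Comparison with Existing Methods

In this section, the upper and lower bounds are combined.

**Corollary 7.1.** Let $m=\lfloor K^a\rfloor$ with $0<a\le1$, and let $\lambda=K^{-C}$ with $C\ge110$ fixed.

1. Suppose $a<1/2$. Let $S$ be at least a large constant times $mK\log K$, and let $rS\le K^2/m$. Then the least sample size at which an $(r,S)$-algorithm succeeds is
$$K^{1+o(1)}\sqrt m/\lambda .$$
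2. Let $0<\epsilon<a/4$. For large $K$, an algorithm that succeeds with $N\le K^{1+\epsilon}/\lambda$ must have
$$rS\ge mK^{2-8\epsilon}.$$
Conversely, one pass and $O(mK^2\log K)$ bits suffice for this sample size.

*Proof.* Part 1 combines Theorems 4.1 and 5.1.

For part 2, assume $rS\le mK^2$, since otherwise there is nothing to prove. Then (2) must fail. As $\sqrt m>K^{2\epsilon}$, this forces $(mK^2/rS)^{1/4}<K^{2\epsilon}$. The converse is Theorem 4.2. ∎

**The EVD and RRQR methods.** These methods form all $mK^2$ entries of $\tilde M$, while the recursion keeps $O(mK)$ numbers. Part 1 shows that its state can be enlarged by a factor of nearly $K/m^2$ with no polynomial gain in sample size.

**Iterative methods.** Consider any iteration that keeps $K^{1+o(1)}$ bits and reads the data once per step, such as a gradient or power method with a state of that size. To use polynomially fewer than $K\sqrt m/\lambda$ observations, it needs at least $K^{1-o(1)}/m$ steps. A bound of the form in [8] would give only about $\sqrt m$ steps near this threshold. The present bound is stronger whenever $m\ll K^{2/3}$.

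**Tensor PCA.** The proof also applies to independent samples $\alpha\theta+G_n$, where the $G_n$ are standard Gaussian arrays. In Lemma 5.1, take $X$ to be the sum of the samples in a block.

For $m=K=d$, weak samples and $d\le rS\le d^3$, this gives
$$N\lambda\ge d^{7/4-o(1)}(rS)^{-1/4}.$$
This exceeds $d^3/(rS)$ once $rS\gg d^{5/3}$. It excludes the statistical rate $N\lambda\approx d$ until $rS$ is nearly $d^3$, whereas the earlier form of bound stops at $d^2$. The result of [8], on the other hand, allows samples of constant strength.

## 8 Conclusion and Discussions

The recursive problem proposed in [1] was considered for a factor model with unknown dynamics over $m$ lags. A QR recursion with $O(mK)$ stored numbers finds the model order and the loading space from about $K\sqrt m/\lambda$ observations. For weakly correlated series, no algorithm with $rS\le K^2/m$ improves on this by a power of $K$. The remaining factor $\sqrt m$ can be fully recovered only when passes times memory is nearly the size of the augmented matrix.

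Two questions are not settled here.

* **Stronger correlations.** The restriction on $\lambda$ is used to linearize the likelihood of a block in Lemma 5.1. The case of constant $\lambda$ is not covered.
* **Intermediate memory.** The lower bound is matched at $rS\le K^2/m$, provided that the state of the recursion fits, and at $S\approx mK^2$. It is not shown to be sharp in between. In that range, the second term of (9) is the only one that requires more than $\rho K\sqrt m\ll1$ and $\rho\sqrt{m\bar S}\ll1$.
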